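# A ROW-AND-COLUMN FORMULA FOR THE ASYMPTOTIC RATE OF GRADIENT DESCENT IN RANDOMLY SAMPLED NON-SYMMETRIC MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vu and Raich showed that gradient descent with an orthogonality regularizer solves non-symmetric matrix completion locally at a linear rate. Their theorem assumes that a large matrix is non-singular and leaves the rate as a spectral radius. We determine when the assumption holds, and evaluate the rate, for entries observed independently with probability $p$. Consider any $\mu$-incoherent $m\times n$ matrix of rank $r$, with $m\asymp n$ and $np\gg\mu r\log(2\mu r)$. With probability tending to one, the assumption holds exactly when the $r\times r$ Gram matrix of every single row and column is non-singular. Moreover, the two eigenvalues that determine the rate are given, with vanishing relative error, by these Gram matrices and one explicit $2\times2$ matrix. This formula needs a mild lower bound on the scaling constant, which the choice of Vu and Raich satisfies. The results reach below the worst-case sampling rate $\mu r\log n/n$. For $\mu r=o(\log n/\log\log n)$, they cover the identifiability threshold itself.

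## 1. INTRODUCTION

Low-rank matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{m\times n}$ given its entries on an index set $\Omega$. A common method writes the unknown as $AB^\top$ and runs gradient descent (GD) on the factors. Vu and Raich [1], extending their symmetric analysis [2], studied GD with a penalty that drives $A^\top A$ to $cI_r$. They constructed a matrix $\hat H$ of order about $r(m+n)$ and showed that, if it is non-singular, the asymptotic rate with step size $\eta$ is the spectral radius of $I-\eta\hat H$. Their theorem does not say when $\hat H$ is non-singular or how large this radius is.

Earlier work answers these questions in part. For $\mu$-incoherent matrices with $m\asymp n$ and sampling probability $p\gg\mu r\log n/n$, the rescaled sampling operator is nearly an isometry on the tangent space [3], so the Hessian can be replaced by its expectation. The order $\mu r\log n/n$ is optimal in the worst case. It has recently been attained by nuclear norm minimization [4, 5] and by a non-convex method [6]; see also [7]. These are recovery guarantees and do not give exact rates. A large-scale formula for the rate of iterative hard thresholding was proposed in [8] for ranks proportional to the dimension. For generic data of fixed rank, rigidity methods locate the identifiability threshold near a minimum-degree threshold [9], but give no eigenvalue estimates. For scalar random graph Laplacians, spectral gaps are known down to the connectivity threshold [10], and extreme eigenvalues can be governed by the diagonal [11].

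This paper gives a formula for the rate that remains valid where the Hessian is far from its expectation. Let $\lambda$ and $L$ be the extreme eigenvalues of $\hat H$. For $m\asymp n$, $np\gg\mu r\log(2\mu r)$ and $c$ not too small, Theorem 1 shows that, with probability tending to one,
$$\lambda=(1+o(1))\min\{\tau_-,\gamma_-\},\qquad L=(1+o(1))\max\{\tau_+,\gamma_+\}.$$
Here $\tau_\pm$ are the extreme eigenvalues among $m+n$ matrices of order $r$, one for each row and column, and $\gamma_\pm$ are the roots of an explicit quadratic. The matrix $M$ need not be random or generic, and its rank may grow. The error is relative, so the formula holds however small $\lambda$ is, and it detects $\lambda=0$ exactly. As in [1], convergence is local.

The proof has two main steps. The first bounds the coupling between rows and columns without a factor $\log n$. It follows the non-backtracking method of [12], with a matrix-weighted Ihara–Bass identity as in [13]. To keep the dependence on $r$ nearly linear, we prove a bound on walk sums that combines the comparison by shapes of [14] with an operator factorization in the spirit of [15]. The second step isolates atypical rows and columns by a closure procedure of the type used in [16]. A switching argument then shows that deleting all observations shared with them does not lower $\tau_-$ at all. This is what makes the error relative.

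**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Symmetric operators are identified with their quadratic forms. The relation $a=(1\pm\delta)b$ means $|a-b|\le\delta b$. The letter $C$ denotes an absolute constant that may change between lines.

## 2. PROBLEM FORMULATION

Let $M=U\Sigma V^\top$ be a compact singular value decomposition, with $\sigma_1\ge\dots\ge\sigma_r>0$. Let $u_i,v_j\in\mathbb R^r$ be the rows of $U$ and $V$. Each entry belongs to $\Omega$ independently with probability $p$, and $\mathcal P_\Omega$ sets the other entries to zero. Put
$$N=m+n,\qquad d=Np,\qquad \nu=\max_{i,j}\{\|u_i\|^2,\|v_j\|^2\}.$$
A $\mu$-incoherent matrix has $\nu\le\mu r/\min(m,n)$. Our sampling assumption is
$$d\ge3,\qquad \epsilon:=\sqrt{\frac{\nu\log d}{p}}\le\epsilon_0, \tag{1}$$
where $\epsilon_0$ is a small absolute constant. For $m\asymp n$, we have $\epsilon\to0$ whenever $np\gg\mu r\log(2\mu r)$. Since $m\nu\ge r$ and $n\nu\ge r$, assumption (1) implies
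$$\nu\le\epsilon^2p,\qquad 2r\le N\nu\le d,\qquad N\ge d\ge\epsilon^{-2}. \tag{2}$$
In particular, $d$ and $N$ are large.

### 2.1. The Gradient Descent Iteration

For $c,\beta>0$, consider
$$f(A,B)=\tfrac12\|\mathcal P_\Omega(AB^\top-M)\|^2+\tfrac\beta4\|A^\top A-cI_r\|^2.$$
With $G=[A;B]$, the iteration is $G_{k+1}=G_k-\eta\nabla f(G_k)$. Algorithm 1 of [1] is the case $\beta=1$, and the scaling proposed there is
$$c_*=\sqrt{\frac{mn}{r|\Omega|}}\,\|\mathcal P_\Omega(M)\|.$$
The target is the orbit $\mathcal O=\{G_*R:R^\top R=I_r\}$ of
$$G_*=[A_*;B_*]=[\sqrt c\,U;\ V\Sigma/\sqrt c].$$

### 2.2. Row and Column Gram Matrices

View $\Omega$ as a bipartite graph whose $N$ vertices are the rows and columns. For a row $x=i$, put $w_x=u_i$ and $\Lambda_x=\Sigma/\sqrt c$. For a column $x=j$, put $w_x=v_j$ and $\Lambda_x=\sqrt c\,I_r$. Define
$$D_x=\sum_{y:\{x,y\}\in\Omega}w_yw_y^\top,\qquad \Gamma_x=\Lambda_xD_x\Lambda_x,$$
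$$\tau_-=\min_x\lambda_{\min}(\Gamma_x),\qquad \tau_+=\max_x\lambda_{\max}(\Gamma_x).$$
Thus $\mathbb ED_x=pI_r$, and $\Gamma_x$ is the normal matrix for fitting one row of a factor when the other factor is known. Finally, let $\gamma_-\le\gamma_+$ be the eigenvalues of $J(\sigma_1)$, where
$$J(\sigma)=\begin{bmatrix}p\sigma^2/c+2\beta c&p\sigma\\ p\sigma&pc\end{bmatrix}.$$
They are the roots of $\gamma^2-(pc+p\sigma_1^2/c+2\beta c)\gamma+2p\beta c^2$.

## 3. CONVERGENCE ANALYSIS

We first reduce the rate to two eigenvalues of the Hessian. We then split the Hessian into its expectation, a block-diagonal fluctuation and a coupling term.

### 3.1. The Linearized Update

For a direction $h=[\dot A;\dot B]$, the Hessian of $f$ at $G_*$ is
$$H(h)=\|\mathcal P_\Omega(\dot AB_*^\top+A_*\dot B^\top)\|^2+\tfrac{\beta c}2\|U^\top\dot A+\dot A^\top U\|^2.$$
The map $h\mapsto\dot AB_*^\top+A_*\dot B^\top$ has as its range the tangent space $\mathcal T$ of the rank-$r$ matrices at $M$. Its kernel consists of the directions
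$$h_K=[UK;\ -V\Sigma K^\top/c],\qquad K\in\mathbb R^{r\times r}.$$
Those with $K$ skew-symmetric form the tangent space $\mathcal K$ of $\mathcal O$, on which $H$ vanishes. Let
$$\mathcal N=\mathcal K^\perp=\{h:G_*^\top h\text{ is symmetric}\}.$$
Let $\lambda$ and $L$ be the smallest and largest eigenvalues of $H$ on $\mathcal N$, and put
$$\rho=\max\{|1-\eta\lambda|,|1-\eta L|\}.$$

In [1], $I-\eta\hat H$ represents the linearized recursion of $G_kG_k^\top-G_*G_*^\top$ on the tangent space of the symmetric rank-$r$ matrices. The map $h\mapsto hG_*^\top+G_*h^\top$ is an isomorphism from $\mathcal N$ onto that space. Hence, for $\beta=1$, $\hat H$ is similar to $H|_{\mathcal N}$, and $\rho$ is the rate of [1]. Part (a) below restates the theorem of [1], with the step size and the neighborhood made precise.

**Lemma 1.** *The following hold for every $\Omega$.*

*(a) Let $\lambda>0$ and $0<\eta<2/L$. If $G_0$ is close enough to $\mathcal O$, then $\operatorname{dist}(G_k,\mathcal O)\le2\rho^k\operatorname{dist}(G_0,\mathcal O)$ for all $k$. Every neighborhood of $\mathcal O$ contains a non-empty open set of $G_0$ for which also $\operatorname{dist}(G_k,\mathcal O)\ge\frac14\rho^k\operatorname{dist}(G_0,\mathcal O)>0$.*

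*(b) $\lambda>0$ if and only if $\mathcal P_\Omega$ is injective on $\mathcal T$.*

*(c) $L\ge\max\{\tau_+,2\beta c\}$. If $\nu<1$, then $\lambda\le\tau_-/(1-\nu)$.*

*Proof.* (a) For $K=e_1e_1^\top$, the operator $H$ maps $h_K\in\mathcal N$ to $[2\beta cUK;0]$, which is not a multiple of $h_K$. So $\lambda<L$ and $0<\rho<1$.

For $G$ near $\mathcal O$, let $R$ be the orthogonal polar factor of $G_*^\top G$, and put $\chi(G)=GR^\top-G_*\in\mathcal N$. This map is smooth and rotation invariant. It satisfies $\|\chi(G)\|=\operatorname{dist}(G,\mathcal O)$, and $\chi(G_*+h)=h$ for small $h\in\mathcal N$. Since GD commutes with rotations, $h_k=\chi(G_k)$ obeys
$$h_{k+1}=(I-\eta H)h_k+O(\|h_k\|^2).$$
If $\|h_j\|\le2\rho^j\|h_0\|$ for $j<k$, and $h_0$ is small, then
$$\|h_k-(I-\eta H)^kh_0\|\le O(\|h_0\|^2)\sum_{j<k}\rho^{k-1+j}\le\tfrac14\rho^k\|h_0\|.$$
Induction gives the upper bound. The lower bound follows whenever the projection of $h_0$ on the eigenspaces of $I-\eta H$ of modulus $\rho$ has norm above $\|h_0\|/2$.

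(b) Under injectivity, $H(h)=0$ forces $h=h_K$ with $K+K^\top=0$. Conversely, every element of $\mathcal T$ is the image of some $h$ with $U^\top\dot A=0$. A non-zero element annihilated by $\mathcal P_\Omega$ thus gives a null vector of $H$ outside $\mathcal K$.

(c) For $L$, test $H$ on directions supported at one vertex and on $[Ue_1e_1^\top;0]$. For $\lambda$, let $a\in\mathbb R^r$ be a unit vector. Take $h=[e_ia^\top;0]-h_{u_ia^\top}$ for a row $x=i$, and $h=[0;e_ja^\top]$ for a column $x=j$. In both cases $U^\top\dot A=0$, so $H(h)=a^\top\Gamma_xa$. The space $\mathcal K$ lies in
$$\mathcal C=\{[US;VT^\top]:S,T\in\mathbb R^{r\times r}\},$$
and $\operatorname{dist}(h,\mathcal C)^2=1-\|w_x\|^2\ge1-\nu$. Now use $H(h)\ge\lambda\operatorname{dist}(h,\mathcal K)^2$. ∎

### 3.2. Splitting the Hessian

Let $\Lambda$ and $D$ be block diagonal with blocks $\Lambda_x$ and $D_x$. Regard $h$ as a vector with one block in $\mathbb R^r$ per vertex, and put $z=\Lambda h$. The first term of $H(h)$ is
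$$q(z)=\sum_{\{x,y\}\in\Omega}(w_y^\top z_x+w_x^\top z_y)^2.$$
Let $\bar q=\mathbb Eq$. For $x,y$ on opposite sides, put $\xi_{xy}=\mathbf 1_{\{x,y\}\in\Omega}-p$ and $W_{xy}=\xi_{xy}w_yw_x^\top$. Set the other blocks of $W$ to zero. Then
$$q(z)=\bar q(z)+z^\top(D-pI)z+z^\top Wz. \tag{3}$$
Both $q$ and $\bar q$ are unchanged when some $\Lambda h_K$ is added to $z$. Define
$$F(h)=q(\Lambda h)+2\beta c\|U^\top\dot A\|^2,\qquad \bar F(h)=\bar q(\Lambda h)+2\beta c\|U^\top\dot A\|^2.$$

**Lemma 2.** *We have $\lambda\ge\lambda_{\min}(F)$ and $L\le\lambda_{\max}(F)$. Moreover,*
$$\min\{\gamma_-,p\sigma_r^2/c\}\,I\preceq\bar F\preceq\gamma_+I,\qquad p\Lambda^2\preceq\gamma_+I.$$

*Proof.* We have $H(h)\le F(h)$, with equality when $U^\top\dot A$ is symmetric. That subspace has codimension $\binom r2=\dim\mathcal K$, so the Courant–Fischer theorem gives the first claim.

Write $\dot A=US+A_\perp$ and $\dot B=VT^\top+B_\perp$, with $U^\top A_\perp=0$ and $V^\top B_\perp=0$. Then
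$$\bar F(h)=p\|S\Sigma/\sqrt c+\sqrt c\,T\|^2+2\beta c\|S\|^2+\tfrac pc\|A_\perp\Sigma\|^2+pc\|B_\perp\|^2. \tag{4}$$
On the pair $(S_{ab},T_{ab})$, this form has matrix $J(\sigma_b)$. The determinant of $J(\sigma)$ is constant and its trace increases with $\sigma$, so these eigenvalues lie in $[\gamma_-,\gamma_+]$. The remaining eigenvalues are among $pc$ and the $p\sigma_b^2/c$. The diagonal of $J(\sigma_1)$ shows that $\gamma_-\le pc\le\gamma_+$ and $p\sigma_1^2/c\le\gamma_+$. ∎

For the rest of Section 3 we assume (1). We use the matrix Bernstein inequality [17]: if $Z$ is a sum of independent centered symmetric $n'\times n'$ matrices of spectral norm at most $b$, and $\|\mathbb EZ^2\|_2\le v$, then
$$\Pr(\|Z\|_2\ge t)\le2n'\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$
For $b=\nu$ and $v=p\nu$, this gives
$$\Pr(\|Z\|_2\ge8\epsilon p)\le2n'd^{-24}. \tag{5}$$
These parameters apply to $Z=W$ and to $Z=D_x-pI_r$.

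### 3.3. The Coupling Between Rows and Columns

Put $\Phi_{xy}=w_yw_x^\top/\nu$ for $x,y$ on opposite sides, and $\Phi_{xy}=0$ otherwise. Then
$$\Phi_{yx}=\Phi_{xy}^\top,\qquad\|\Phi_{xy}\|_2\le1,\qquad\sum_y\Phi_{xy}\Phi_{xy}^\top\preceq\nu^{-1}I_r. \tag{6}$$
The next lemma shows that each new vertex of a walk costs about $1/\nu$ rather than $N$.

**Lemma 3.** *Let $a_0,\dots,a_{2\ell}=a_0$ be a closed walk without loops that visits $s$ abstract vertices and traverses each of its undirected edges at least twice. Then*
$$\Big|\sum_{\varphi}\operatorname{tr}\prod_{t=1}^{2\ell}\Phi_{\varphi(a_{t-1})\varphi(a_t)}\Big|\le Nr\,(\nu^{-1}+s)^{s-1},$$
*where $\varphi$ ranges over the injective labelings of these vertices by rows and columns.*

*Proof.* We first bound the sum over all labelings by $Nr\nu^{-(s-1)}$. Fix the label of $a_0$. Let $\mathcal A_t$ be the set of vertices other than $a_0$ that are visited both at some time $\le t$ and at some time $\ge t$.

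Define a block matrix $Q_t$, with rows indexed by labelings of $\mathcal A_{t-1}$ and columns by labelings of $\mathcal A_t$. If the two labelings agree on their common domain, the block is $\Phi_{xy}$, where $x,y$ are the labels of $a_{t-1},a_t$. Otherwise it is zero. Each vertex other than $a_0$ belongs to $\mathcal A_t$ for an interval of times, and $\mathcal A_0=\mathcal A_{2\ell}=\emptyset$. Hence the $r\times r$ matrix $Q_1\cdots Q_{2\ell}$ is the sum of the products over all labelings.

Step $t$ can add $a_t$ to the set or remove $a_{t-1}$ from it. It cannot do both, because the edge $\{a_{t-1},a_t\}$ would then be traversed only at that step. By (6), the three remaining cases are bounded as follows.

- If the set is unchanged, $Q_t$ is block diagonal and $\|Q_t\|_2\le1$.
- If a vertex is added, $Q_t$ is a direct sum of block rows $[\Phi_{xy}]_y$, and $\|Q_t\|_2\le\nu^{-1/2}$.
- If a vertex is removed, $Q_t$ is a direct sum of block columns $[\Phi_{xy}]_x$, and $\|Q_t\|_2\le\nu^{-1/2}$.

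There are $s-1$ additions and $s-1$ removals. Taking the trace and summing over the label of $a_0$ proves the first bound.

To impose injectivity, use
$$\mathbf 1_{\varphi\text{ injective}}=\det[\mathbf 1_{\varphi(a)=\varphi(b)}]_{a,b}=\sum_{\pi}\operatorname{sgn}(\pi)\mathbf 1_{\varphi\circ\pi=\varphi},$$
where $\pi$ ranges over permutations of the $s$ vertices. The term for $\pi$ is the unrestricted sum for the walk in which each cycle of $\pi$ is merged into one vertex. It vanishes if a loop appears, since $\Phi_{xx}=0$. Otherwise every edge is still traversed at least twice, and the first bound applies. Finally,
$$\sum_\pi\nu^{-(\mathrm{cycles}(\pi)-1)}=\prod_{j=1}^{s-1}(\nu^{-1}+j).\qquad∎$$

**Lemma 4.** *With probability at least $1-d^{-9}$,*
$$|z^\top Wz|\le C\epsilon\,(p\|z\|^2+z^\top Dz)\qquad\text{for all }z. \tag{7}$$

*Proof.* If $p>N^{-1/2}$, then $Nr\le d^4$ and (5) suffices. Assume $p\le N^{-1/2}$. Put $\omega=p/\nu\ge\epsilon^{-2}$ and $X=W/\nu$. Introduce independent copies of $\xi$ for unordered pairs on the same side, so that $X_{xy}=\xi_{xy}\Phi_{xy}$ for all $x\ne y$.

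*Step 1: the non-backtracking operator.* On families $(\psi_{xy})_{x\ne y}$ of vectors in $\mathbb R^r$, define
$$(\mathcal B\psi)_{xy}=\sum_{y'\notin\{x,y\}}X_{yy'}\psi_{yy'}.$$
Let $\ell=\lfloor\frac14\log N\rfloor$. Expanding $\|\mathcal B^\ell\|^2$ gives traces of products of blocks of $X$ along closed walks of length $2\ell$, which can backtrack only at times $0$ and $\ell$. Group the walks by shape, that is, up to injective relabeling. The multiplicity of a walk in the expansion counts the choices for the tail of the initial directed edge. It is at most $N$ and depends only on the shape.

A shape has zero expectation unless every edge is traversed at least twice. Suppose it has $s$ vertices and $s-1+g$ edges, so that $s-1\le\ell$. We have $|\mathbb E\xi^j|\le p$ for $j\ge2$, and $s\le\ell+1\le N^{1/2}\le1/\nu$. By Lemma 3, the shape contributes at most
$$N\cdot Nr\,(2/\nu)^{s-1}p^{s-1+g}\le N^3(2\omega)^\ell p^g.$$

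We now count the shapes with a given $g$. Only $a_0$ and $a_\ell$ can have degree one, and $\sum(\deg-2)=2g-2$. So every degree is at most $2g+2$. Record for each step whether it reaches a new vertex, reaches an old vertex by a new edge, or uses one of the at most $2g+2$ old edges at the current vertex. There are $g$ steps of the second kind, and we also record their endpoints. This determines the shape, so there are at most
$$(2g+4)^{2\ell}(2\ell)^g\le16^\ell(2\ell e^\ell)^g$$
shapes. Since $2\ell e^\ell p\le1/2$ for large $N$, summing over $g$ gives
$$\mathbb E\|\mathcal B^\ell\|^2\le2N^3(32\omega)^\ell.$$
By Markov's inequality, with probability at least $1-N^{-9}$ the spectral radius of $\mathcal B$ is at most $(2N^{12})^{1/(2\ell)}\sqrt{32\omega}$. This is less than $C_1\sqrt\omega$ for an absolute constant $C_1\ge2$. Put $t_0=1/(C_1\sqrt\omega)\le1/2$.

*Step 2: the Ihara–Bass argument.* Let $\alpha_{xy}=\|X_{xy}\|_2\le1$. For real $|t|\le t_0$, define the symmetric block matrix
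$$\Psi(t)_{xx}=I_r+\sum_{y\ne x}\frac{t^2X_{xy}X_{yx}}{1-t^2\alpha_{xy}^2},\qquad \Psi(t)_{xy}=-\frac{tX_{xy}}{1-t^2\alpha_{xy}^2}.$$
Suppose that $\Psi(t)z=0$ with $z\ne0$, and set
$$\psi_{xy}=(I_r-t^2X_{yx}X_{xy})^{-1}(z_y-tX_{yx}z_x).$$
Direct substitution gives $\psi_{xy}+tX_{yx}\psi_{yx}=z_y$. The blocks have rank at most one, so $X_{xy}X_{yx}X_{xy}=\alpha_{xy}^2X_{xy}$. Therefore
$$t\sum_{y\ne x}X_{xy}\psi_{xy}=z_x-(\Psi(t)z)_x=z_x.$$
It follows that $\psi\ne0$ and $t(\mathcal B\psi)_{xy}=z_y-tX_{yx}\psi_{yx}=\psi_{xy}$. This contradicts Step 1. Since $\Psi(0)=I$, continuity gives $\Psi(\pm t_0)\succ0$.

*Step 3: the quadratic form.* Let $P=p\|z\|^2+z^\top Dz$. Summing over ordered pairs on opposite sides gives $\sum|\xi_{xy}|(w_y^\top z_x)^2\le P$. Consequently,
$$\sum_{x,y}\|X_{yx}z_x\|^2\le P/\nu,\qquad\sum_{x,y}|z_x^\top X_{xy}z_y|\le P/\nu.$$
In $z^\top\Psi(\pm t_0)z\ge0$, write $t/(1-t^2\alpha^2)=t+t^3\alpha^2/(1-t^2\alpha^2)$. We obtain
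$$t_0|z^\top Xz|\le\|z\|^2+\tfrac43(t_0^2+t_0^3)P/\nu.$$
Thus $|z^\top Wz|\le\nu\|z\|^2/t_0+2t_0P\le C\omega^{-1/2}P\le C\epsilon P$. ∎

### 3.4. Atypical Rows and Columns

The term $\epsilon p\|z\|^2$ in (7) can far exceed the smallest eigenvalue that we want to compute. We therefore treat separately the vertices at which $D_x$ is far from its mean.

**Lemma 5.** *With probability at least $1-20d^{-9}$, there is a vertex set $\mathcal S$ with the following properties.*

*(i) $\nu|\mathcal S|\le4d^{-9}$.*

*(ii) Every $x\notin\mathcal S$ satisfies $\|D_x-pI_r\|_2\le16\epsilon p$ and has at most three neighbors in $\mathcal S$.*

*(iii) Let $D_x^\circ$ be the sum defining $D_x$, restricted to neighbors outside $\mathcal S$. For all $x$ and all $c>0$, $\Lambda_xD_x^\circ\Lambda_x\succeq\tau_-I_r$.*

*Proof.* For $j=2,3,4$, construct $\mathcal S_j(\Omega)$ as follows. Start from the seed $\{x:\|D_x-pI_r\|_2>4j\epsilon p\}$, and repeatedly add any vertex with at least $j$ neighbors in the current set. Take $\mathcal S=\mathcal S_4\subseteq\mathcal S_2$. Property (ii) holds by construction.

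*Size.* Let $n_0=\lfloor Nd^{-10}\rfloor$ and $\mathcal E=\{|\mathcal S_2|\le4n_0\}$. By (2), $\mathcal E$ implies (i). By (5) and Markov's inequality, the seed of $\mathcal S_2$ has at most $n_0$ vertices, except with probability $d^{-13}$. If $n_0=0$, the closure is then empty.

Otherwise, put $s=4n_0$. If the construction reaches $s$ vertices, they span at least $2(s-n_0)=3s/2$ edges. The probability that any $s$ vertices span this many edges is at most
$$\binom Ns\binom{s^2/4}{3s/2}p^{3s/2}\le\big(ed^{3/2}\sqrt{s/N}\big)^s\le(2ed^{-7/2})^4.$$
Hence $\Pr(\mathcal E^c)\le d^{-9}$.

*Stability.* If $\Omega$ and $\Omega'$ differ only in edges at one vertex $x_0$, then
$$\mathcal S_{j+1}(\Omega)\subseteq\mathcal S_j(\Omega')\cup\{x_0\},\qquad j=2,3. \tag{8}$$
Indeed, for $x\ne x_0$ the matrix $D_x$ changes by at most $\nu\le4\epsilon p$ in norm. So the right side contains the seed of the left side. Also, a vertex $x\ne x_0$ with $j+1$ $\Omega$-neighbors in the right side has at least $j$ $\Omega'$-neighbors in $\mathcal S_j(\Omega')$, and so belongs to it.

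*Switching.* If $n_0=0$, then $\mathcal E$ implies (iii). Assume $n_0\ge1$, so that $p\le d^{-9}\le1/2$. Let $\mathcal F$ be the event that $\mathcal E$ holds and
$$\min_{\text{rows }i}\lambda_{\min}(\Sigma D_i^\circ\Sigma)<\min_{\text{rows }i}\lambda_{\min}(\Sigma D_i\Sigma).$$
For $\Omega\in\mathcal F$, let $i$ be the first row attaining the left minimum. Its set $Y$ of neighbors in $\mathcal S$ is non-empty. Delete the edges from $i$ to $Y$ and call the result $\Omega'$.

No other row changes. Hence, in $\Omega'$, row $i$ is the unique minimizer of $\lambda_{\min}(\Sigma D_i\Sigma)$. So $\Omega'$ determines $i$, and the map $\Omega\mapsto(\Omega',Y)$ is injective. Applying (8) twice gives
$$Y\subseteq\{\text{columns in }\mathcal S_3(\Omega')\}\subseteq\mathcal S_2(\Omega).$$
Thus $Y$ lies in a set that is determined by $\Omega'$ and has at most $4n_0$ elements. Since $\Pr(\Omega)\le(2p)^{|Y|}\Pr(\Omega')$,
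$$\Pr(\mathcal F)\le\sum_{\Omega'}\Pr(\Omega')\big((1+2p)^{4n_0}-1\big)\le e^{8d^{-9}}-1\le9d^{-9}.$$
The same argument applies to the columns, with $\lambda_{\min}(D_j)$. Neither event depends on $c$, and (iii) holds on $\mathcal E$ outside both. ∎

### 3.5. Main Result

Define
$$\lambda_0=\min\{\tau_-,\gamma_-\},\qquad L_0=\max\{\tau_+,\gamma_+\}.$$
Let $\rho_{\rm opt}=(L-\lambda)/(L+\lambda)$ be the minimum of $\rho$ over the step size.

**Theorem 1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $M$ be any fixed $m\times n$ matrix of rank $r$, sampled independently with a probability $p$ satisfying (1). With probability at least $1-d^{-8}$, simultaneously for all $\beta>0$ and all $c\ge\sigma_1d^{-4}$,*
$$\lambda=(1\pm C\epsilon)\lambda_0,\qquad L=(1\pm C\epsilon)L_0, \tag{9}$$
*and $c_*$ lies in this range of $c$. On this event and for these parameters:*

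1. *$\lambda>0$ (for $\beta=1$, $\hat H$ is non-singular) if and only if every $\Gamma_x$ is non-singular.*

2. *In that case, for $0<\eta\le2(1-C\epsilon)/(L_0+\lambda_0)$, GD converges locally in the sense of Lemma 1(a), with exact rate*
$$\rho=1-(1\pm C\epsilon)\,\eta\lambda_0.$$

3. *The best rate over all step sizes satisfies*
$$1-\rho_{\rm opt}=(1\pm C\epsilon)\frac{2\lambda_0}{L_0+\lambda_0}.$$

*Proof.* The three consequences follow from (9) and Lemma 1, because $\gamma_->0$.

We work on the events of Lemmas 4 and 5. We also apply (5), with $n'=1$, to $\|\mathcal P_\Omega(Z)\|^2-p$ for three matrices $Z$: the matrix $Ue_1e_1^\top V^\top$, the matrix $M/\|M\|$, and the normalized all-ones matrix. Each has unit norm and entries at most $\nu$ in absolute value. So we may assume
$$\|\mathcal P_\Omega(Z)\|^2=(1\pm8\epsilon)p \tag{10}$$
for all three. The total failure probability is at most $d^{-8}$. The last two cases give
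$$c_*^2=(1\pm C\epsilon)\|M\|^2/r, \tag{11}$$
so $c_*\ge\sigma_1/d$ by (2).

For a vector indexed by vertices, a single prime denotes its part outside $\mathcal S$, and a double prime its part on $\mathcal S$. Put $\zeta=\sqrt{\nu|\mathcal S|}\le2d^{-9/2}$. The rows of $U$, or of $V$, indexed by $\mathcal S$ form a matrix of norm at most $\zeta$. In particular, some row and some column lie outside $\mathcal S$. Property (ii) then gives
$$\tau_-\le(1+16\epsilon)\,p\min\{c,\sigma_r^2/c\}. \tag{12}$$
The assumption on $c$ and (2) give
$$(1+\sigma_1/c)\zeta\le4\epsilon. \tag{13}$$

*Upper bound on $\lambda$ and lower bound on $L$.* The direction $h=[sUe_1e_1^\top;\,tVe_1e_1^\top]$ lies in $\mathcal N$ and has squared norm $s^2+t^2$. By (10),
$$H(h)=(1\pm8\epsilon)\,(s,t)J(\sigma_1)(s,t)^\top.$$
Together with Lemma 1(c), this gives $\lambda\le(1+C\epsilon)\lambda_0$ and $L\ge(1-C\epsilon)L_0$.

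*Lower bound on $\lambda$.* In $q(z)$, discard the edges inside $\mathcal S$. For an edge with $x\in\mathcal S$ and $y\notin\mathcal S$, put $a=w_y^\top z_x$ and $b=w_x^\top z_y$, and use
$$(a+b)^2\ge(1-\epsilon)a^2+b^2-b^2/\epsilon.$$
By (ii), the sum of $b^2$ over these edges is at most $3\nu\|z'\|^2\le3\epsilon^2p\|z'\|^2$. Hence
$$q(z)\ge q(z')-3\epsilon p\|z'\|^2+(1-\epsilon)\sum_{x\in\mathcal S}z_x^\top D_x^\circ z_x.$$
Apply (3), (7) and (ii) to $q(z')$, and (iii) to the last sum. For every $h$ we obtain
$$q(\Lambda h)\ge\bar q(\Lambda h')-C\epsilon p\|\Lambda h'\|^2+(1-\epsilon)\tau_-\|h''\|^2. \tag{14}$$

Now fix $h=[\dot A;\dot B]$. Since $\sum_{i\notin\mathcal S}u_iu_i^\top\succeq(1-\zeta^2)I_r$, there is a $K_0$ for which $\tilde h=h-h_{K_0}=[\tilde A;\tilde B]$ satisfies $U^\top\tilde A'=0$. Put
$$K=U^\top\dot A=K_0+U^\top\tilde A'',\qquad \hat h=\tilde h'+h_K.$$
By (4), $\bar q(\Lambda\tilde h')=p\|\Lambda\tilde h'\|^2$. Consequently,
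$$\bar F(\hat h)=p\|\Lambda\tilde h'\|^2+2\beta c\|K\|^2.$$
Applying (14) to $\tilde h$, followed by Lemma 2 and (12), gives
$$\begin{aligned}F(h)&=q(\Lambda\tilde h)+2\beta c\|K\|^2\\&\ge(1-C\epsilon)\big(\bar F(\hat h)+\tau_-\|\tilde h''\|^2\big)\\&\ge(1-C\epsilon)\lambda_0\big(\|\hat h\|^2+\|\tilde h''\|^2\big).\end{aligned}$$

It remains to compare the last bracket with $\|h\|^2$. We have $h=\hat h+\tilde h''-h_{K-K_0}$. Also $\|K-K_0\|\le\zeta\|\tilde h''\|$, and $\|K\|\le\|\hat h\|$ because $U^\top$ maps the upper block of $\hat h$ to $K$. By (13),
$$\|h_{K-K_0}\|\le4\epsilon\|\tilde h''\|,\qquad|\langle\hat h,\tilde h''\rangle|=|\langle h_K'',\tilde h''\rangle|\le4\epsilon\|\hat h\|\,\|\tilde h''\|.$$
Therefore $\|h\|^2\le(1+C\epsilon)(\|\hat h\|^2+\|\tilde h''\|^2)$. Lemma 2 now gives $\lambda\ge(1-C\epsilon)\lambda_0$.

*Upper bound on $L$.* With $z=\Lambda h$, equation (3) reads
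$$F(h)=z^\top Dz+z^\top Wz+E(h),\qquad E(h)=\bar F(h)-p\|\Lambda h\|^2.$$
By Lemma 2, $\|E\|_2\le\gamma_+$. By (4), $E(h)$ depends only on the projection of $h$ on $\mathcal C$. The projection of $h''$ has norm at most $\zeta\|h''\|$, so
$$E(h)\le E(h')+3\zeta\gamma_+\|h\|^2.$$
By (7), (ii) and $p\Lambda^2\preceq\gamma_+I$,
$$z^\top Dz+z^\top Wz\le p\|z'\|^2+\tau_+\|h''\|^2+C\epsilon L_0\|h\|^2.$$
Adding the two bounds gives
$$F(h)\le\bar F(h')+\tau_+\|h''\|^2+C\epsilon L_0\|h\|^2\le(1+C\epsilon)L_0\|h\|^2.$$
Lemma 2 completes the proof of (9). ∎

## 4. CONSEQUENCES OF THE FORMULA

This section applies Theorem 1 near the identifiability threshold and to the choice of $c$. Limits are taken along sequences of problems, and $\beta=1$ as in [1].

### 4.1. The Rate Near the Identifiability Threshold

For slowly growing $\mu r$, the formula for $\lambda$ needs no assumption on $p$.

**Corollary 1.** *Let $m\asymp n$, let $M$ be $\mu$-incoherent with $\mu r=o(\log n/\log\log n)$, and let $p=p_n\in(0,1]$ be arbitrary. With probability tending to one, $\hat H$ is non-singular if and only if every $\Gamma_x$ is, and $\lambda=(1+o(1))\lambda_0$ uniformly over $c\ge\sigma_1d^{-4}$.*

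*Proof.* If $np\le\frac12\log n$, the number of empty rows is binomial with mean $m(1-p)^n\to\infty$. Then $\tau_-=0$ with probability tending to one, and Lemma 1(c) gives $\lambda=0$. Otherwise $d\ge\frac12\log n$, and $\epsilon^2=O(\mu r\log d/d)\to0$, so Theorem 1 applies. Non-singularity does not depend on $c$, by Lemma 1(b). ∎

As an example, let $M$ be the $n\times n$ all-ones matrix, so that $c_*=n$. With $c=c_*$, each $\Gamma_x$ is the degree of $x$. If $p\to0$ and $np\to\infty$, then $\gamma_-\sim np$ and $L_0\sim2n$. Theorem 1 and (12) give
$$1-\rho_{\rm opt}=(1+o(1))\frac{\text{minimum degree of }\Omega}{n}.$$
At $np=\log n+\frac12\log\log n$, the minimum degree is $1$ with probability tending to one. The expected Hessian predicts $1-\rho_{\rm opt}\sim p$, which is too large by a factor $\log n$.

The non-singularity criterion also has a form that needs no incoherence.

**Corollary 2.** *Suppose that every $r$ rows and every $r$ columns of $M$ are linearly independent, that $d\ge3$, and that $p\min(m,n)\ge\epsilon_0^{-2}r\log d$. With probability at least $1-d^{-8}$, $\hat H$ is non-singular if and only if each row and column has at least $r$ observed entries.*

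*Proof.* Forster's theorem [18] states that if every $r$ of $u_1,\dots,u_m\in\mathbb R^r$ are independent, then some invertible $T$ satisfies
$$\sum_i\frac{Tu_i(Tu_i)^\top}{\|Tu_i\|^2}=\frac mrI_r.$$
Apply it to $U$ and to $V$. After an invertible diagonal scaling of its rows and columns, $M$ therefore has $\nu=r/\min(m,n)$. Such a scaling preserves the injectivity in Lemma 1(b). Apply Theorem 1 to the scaled matrix, whose $\Gamma_x$ is non-singular exactly when $x$ has degree at least $r$. ∎

### 4.2. The Choice of $c$

In the experiments of [1], $c_*$ was the fastest of six tested values. The formula shows when it is asymptotically optimal. Put
$$\delta_R=\min_{\text{rows }i}\lambda_{\min}(\Sigma D_i\Sigma),\qquad\delta_C=\min_{\text{columns }j}\lambda_{\min}(D_j).$$

**Corollary 3.** *Assume (1) with $\epsilon\to0$ and $p\to0$, and let $\sigma_1/c$ be bounded. With probability tending to one,*
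$$1-\rho_{\rm opt}=(1+o(1))\min\{\delta_C,\delta_R/c^2\}.$$
*Suppose also that $p\gg\nu\log N$ and that $\sigma_1/\sigma_r$ is bounded. Then $c=\sigma_r$ gives $1-\rho_{\rm opt}\sim p$, which is asymptotically best over all $c>0$. The choice $c=c_*$ gives*
$$1-\rho_{\rm opt}\sim p\,\frac{r\sigma_r^2}{\|M\|^2}.$$

*Proof.* The trace and determinant of $J(\sigma_1)$ give $\gamma_+\sim2c$ and $\gamma_-\sim pc$. By Bernstein's inequality, $\max_x\|D_x\|_2\le C(p+\nu\log N)$ with probability tending to one. This bound tends to zero, because $\nu\log N\le p\log N/\log d$, which is at most $2p$ if $p>N^{-1/2}$ and at most $N^{-1/2}\log N$ otherwise. Thus $L_0\sim2c$. By (12), $\lambda_0=(1+o(1))\tau_-$, and $\tau_-=\min\{c\delta_C,\delta_R/c\}$. This proves the first claim.

If $p\gg\nu\log N$, Bernstein's inequality gives $\delta_C\sim p$ and $\delta_R\sim p\sigma_r^2$. The two stated rates follow, using (11) for $c_*$. For every $c>0$, Lemma 1(c) gives $1-\rho_{\rm opt}\le2\lambda/L\le\delta_C/(1-\nu)\sim p$. ∎

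## 5. CONCLUSION

Under the sampling condition (1), the non-singularity hypothesis of Vu and Raich reduces, with high probability, to a test on single rows and columns. For $c\ge\sigma_1d^{-4}$, the two eigenvalues that set their rate are given by the same $r\times r$ matrices and one quadratic equation, with relative error $O(\epsilon)$. The formula covers sampling rates at which the expected Hessian is wrong by an unbounded factor. It also identifies an asymptotically optimal scaling constant in the regime of Corollary 3. We have not addressed initialization, and we do not know whether the factor $\log d$ in (1) can be removed.
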